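\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\def\qed{\hfill$\Box$}
\def\bS{{\bf S}}
\def\proof{{\it Proof.\ }}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf A Sharp Discount Factor for Local Stability in Mean Field Games with Resetting Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how patient the players in the binary action mean field game of Huang and Ma must be before its stationary equilibrium can lose stability. The answer is a universal constant $\rho_*\approx0.8597$, determined by the minimum of the Dirichlet kernel of degree six. We assume increasing $C^1$ costs of product form and shocks with a continuous, almost everywhere positive density. For discount factors $\rho\le\rho_*$, a stationary equilibrium with an interior threshold is always locally exponentially stable, however strong the coupling. For every $\rho\in(\rho_*,1)$ we construct a game in which it is unstable and in which, for an open set of initial distributions, the equilibrium is unique and converges to a cycle. If the individual risk cost is concave, local stability holds for all $\rho<1$.
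\end{abstract}

\section{Introduction}

Mean field games \cite{HMC06,LL07} are often analyzed through their stationary solutions, which are much easier to compute than time dependent ones. This practice presumes that a population starting near a stationary solution has an equilibrium leading back to it.

Huang and Ma \cite{HM17} introduced a game in which the risk level $x\in[0,1]$ of a player deteriorates randomly and can be reset to zero at a fixed cost. The running cost is $R_1(x)R_2(z)$, where $z$ is the average risk. When both factors are strictly increasing, which is the case of positive externalities, they showed that there is at most one stationary equilibrium. Existence and comparative statics followed in \cite{HM19}. Both papers prove that the state distribution converges when the stationary policy is held fixed. Away from the stationary distribution, however, players foresee the movement of $z$ and shift their thresholds in response. This feedback is not analyzed in either paper.

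This paper asks how much weight the players must put on the future before the feedback can be destabilizing. Since the two cost factors and the law of the shocks are arbitrary, one might expect that any positive discount factor $\rho$ suffices. We show that there is a barrier at
\begin{equation}\label{rhostar}
\rho_*=\Big|\min_{\omega}\Big(1+2\sum_{j=1}^6\cos j\omega\Big)\Big|^{-1/7}\approx0.8597 .
\end{equation}
Assume that the costs are $C^1$, that the shocks have a continuous, almost everywhere positive density, and that the stationary threshold lies in $(0,1)$. For $\rho\le\rho_*$ the stationary equilibrium is then locally exponentially stable (Theorem \ref{th:stable}). For concave $R_1$ this is true for all $\rho<1$ (Theorem \ref{th:concave}). For each $\rho\in(\rho_*,1)$ there is a game, with nearly deterministic shocks and a step-like $R_1$, whose stationary equilibrium is unstable. In that game an open set of initial distributions has a unique equilibrium, this equilibrium approaches a cycle, and it is the limit of the finite horizon solutions (Theorem \ref{th:cycle}). Our stability statements are local. We do not claim that all equilibria converge when $\rho\le\rho_*$.

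Convergence to stationarity has been proved under Lasry--Lions monotonicity \cite{CLLP12,GMS10} and under mild violations of it \cite{CP21}. Cirant and De Bernardi \cite{CD26} prove local stability for diffusion models with quadratic Hamiltonian and small discount rate, under a second order positivity condition. H\"ofer \cite{H26} shows, for discounted potential games with Brownian noise on the torus, that a unique stationary equilibrium attracts all equilibria. The present coupling is neither monotone nor potential unless $R_1$ is affine, and we impose no smallness condition. Theorem \ref{th:cycle} shows that the analogue of the conclusion of \cite{H26} fails for this model. Oscillating solutions of other nonmonotone games appear in \cite{C19,YMMS12}, and oscillations caused by replacement are familiar from vintage capital theory \cite{BGL97}. The closest precedent for an exact bound on the discount factor is the constant $((\sqrt5-1)/2)^2$ for period three cycles in optimal growth \cite{M96,NY96}. There the cycles require impatience, whereas here instability requires patience.

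Two of our tools come from earlier work. The reduction of stability to a winding number is due, for linear rational expectations models, to Onatski \cite{O06}; see also \cite{ARS23}. The construction of a cycle by passing a monotone function through a sinusoidal response follows Seiler and Carrasco \cite{SC20}. The main new step is to control the winding number for all costs and shock laws at once. We do so with a renewal formula and classical estimates of Enestr\"om--Kakeya and Fej\'er type for series with monotone coefficients.

Section \ref{sec:model} describes the model, and Section \ref{sec:lin} linearizes it. Section \ref{sec:stab} proves stability, and Section \ref{sec:cycle} shows that $\rho_*$ is sharp. Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{The Markov Decision Process Model}\label{sec:model}

\subsection{The dynamics and costs}

A player has state space $\bS=[0,1]$ and two actions. Under action $a_0$ its state moves from $x$ to $x+(1-x)\xi$, where the shocks $\xi\in[0,1]$ are i.i.d. Denote the law of the new state by $Q_x$. Under action $a_1$ the next state is $0$. The one stage cost is $R_1(x)R_2(z)+\gamma1_{\{a=a_1\}}$, where $z$ is the population mean and $\gamma>0$. The discount factor is $\rho\in(0,1)$. The following assumptions are in force throughout.

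\medskip
(A1) $R_1\ge0$ and $R_2>0$ are strictly increasing and continuously differentiable on $\bS$.

(A2) $\xi$ has a density $f_\xi$ which is continuous on $[0,1)$ and positive a.e.
\medskip

Apart from the regularity requirements, these are the hypotheses of the uniqueness theorem in \cite{HM17}. We write $\nu u=\int u\,d\nu$, $Qu(x)=Q_xu$ and $\iota(x)=x$.

\subsection{The mean field equations}

For a bounded positive sequence $p=(p_t)_{t\ge0}$, the dynamic programming equation is
\begin{equation}\label{dp}
V_t=p_tR_1+W_t,\qquad W_t(x)=\min\big[\rho QV_{t+1}(x),\ \rho V_{t+1}(0)+\gamma\big].
\end{equation}
It has a unique bounded solution. Value iteration shows that the $W_t$ are nondecreasing and have a common Lipschitz constant, which depends on $p$ only through an upper bound for it. Hence $QV_{t+1}$ is continuous and strictly increasing, and the best response is a threshold policy. A threshold $\theta_t\in(0,1)$ is characterized by
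\begin{equation}\label{thr}
\rho QV_{t+1}(\theta_t)=\rho V_{t+1}(0)+\gamma .
\end{equation}
Let $P_\theta(x,\cdot)=Q_x$ for $x<\theta$ and $P_\theta(x,\cdot)=\delta_0$ for $x\ge\theta$.

An \emph{equilibrium} from $\mu_0$ is a sequence of distributions $(\mu_t)_{t\ge0}$ generated from $\mu_0$ by a best response to
\begin{equation}\label{cons}
p_t=R_2(z_t),\qquad z_t=\mu_t\iota .
\end{equation}
Ties may be broken arbitrarily. If $\mu_t$ has no atom at $\theta_t$, then $\mu_{t+1}=\mu_tP_{\theta_t}$. The game with horizon $T$ is defined in the same way, with $V_T=p_TR_1$.

\subsection{The stationary equilibrium}

By \cite[Theorem 7]{HM17} there is at most one stationary equilibrium $(\bar z,\bar\theta,\bar\mu)$. We consider the \emph{interior} case $0<\bar\theta<1$, and divide all costs by a constant so that $R_2(\bar z)=1$. Put $P=P_{\bar\theta}$ and $I=[\bar\theta/2,(1+\bar\theta)/2]$. For a signed measure $\nu$ define
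$$
\|\nu\|=\|\nu\|_{\rm TV}+\operatorname*{ess\,sup}_{I}|d\nu/dx|,
$$
with $\|\nu\|=\infty$ if $\nu$ is not absolutely continuous on $I$. Neighborhoods of distributions refer to this norm.

\begin{defn}
The stationary equilibrium is \emph{locally stable} if there are $\epsilon,\epsilon',C>0$ and $\beta>1$ with the following property. If $\|\mu_0-\bar\mu\|\le\epsilon'$, then exactly one equilibrium from $\mu_0$ satisfies $\sup_t|z_t-\bar z|\le\epsilon$, and for this equilibrium
$$
\|\mu_t-\bar\mu\|+|\theta_t-\bar\theta|\le C\beta^{-t}\|\mu_0-\bar\mu\|,\qquad t\ge0.
$$
It is \emph{unstable} if, for some $\epsilon>0$, there are distributions $\mu_0$ arbitrarily close to $\bar\mu$ from which no equilibrium satisfies $\sup_t|z_t-\bar z|\le\epsilon$.
\end{defn}

For $x<1$ the density of $Q_x$ is $q(y|x)=(1-x)^{-1}f_\xi(\frac{y-x}{1-x})1_{\{x<y\}}$. Therefore $\sup_x\|Q_x\|<\infty$ and $\|\nu P_\theta\|\le C\|\nu\|_{\rm TV}$. Since $P$ is uniformly ergodic \cite[Theorem 4]{HM17}, there is $r_0\in(0,1)$ such that
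\begin{equation}\label{erg}
\|\nu P^j\|\le Cr_0^j\|\nu\|_{\rm TV},\qquad j\ge1,\quad \nu(\bS)=0.
\end{equation}
Fix $r\in(r_0,1)$. The measure $\bar\mu$ has an atom at $0$. On $(0,1)$ it has the density $\int_{[0,\bar\theta)}q(y|x)\bar\mu(dx)$, which is continuous by dominated convergence and is at least $\bar\mu(\{0\})f_\xi(y)$. Let $m$ be its value at $\bar\theta$, and put
$$
\lambda=(QR_1)'(\bar\theta),\qquad \kappa=mR_2'(\bar z)/\lambda .
$$
By (A1)--(A2), $m>0$, $\lambda>0$ and $\kappa\ge0$.

\section{The Linearized Equations}\label{sec:lin}

\subsection{Perturbation estimates}

Define
$$
\sigma=Q_{\bar\theta}-\delta_0,\qquad g_j=\sigma P^j\iota,\qquad h_j=\rho^j\sigma P^jR_1,\qquad j\ge0.
$$
The measure $\sigma$ compares the outcomes of the two actions for a player at the threshold.

Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in $t$ and in the data being compared. The next two lemmas are proved in Appendix A. They do not involve the function $R_2$.

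\begin{lemma}\label{lem:back}
Suppose $|p_t-1|\le\epsilon$ and $|p_t'-1|\le\epsilon$ for all $t$. The corresponding optimal thresholds satisfy $\theta_t=\bar\theta+o(1)$ and
$$
\theta_t-\theta_t'=-\frac1\lambda\sum_{j\ge0}h_j(p-p')_{t+1+j}+o(1)B_t,\qquad
B_t=\sum_{j\ge0}(j+1)\rho^j|(p-p')_{t+1+j}|.
$$
\end{lemma}

\begin{lemma}\label{lem:forw}
Let $\mu_{t+1}=\mu_tP_{\theta_t}$ and $\mu'_{t+1}=\mu'_tP_{\theta'_t}$. Suppose that all thresholds are within $\epsilon$ of $\bar\theta$ and that $\mu_0,\mu_0'$ are within $\epsilon$ of $\bar\mu$. Put $\nu_t=\mu_t-\mu_t'$ and $K_t=r^t\|\nu_0\|+\sum_{k<t}r^{t-1-k}|\theta_k-\theta_k'|$. For small $\epsilon$,
$$
\|\nu_t\|\le CK_t,\qquad
\nu_t\iota=\nu_0P^t\iota+m\sum_{k<t}g_{t-1-k}(\theta_k-\theta_k')+o(1)K_t .
$$
\end{lemma}

Given a small sequence $y=(y_t)_{t\ge0}$, run the thresholds $\bar\theta+y_t$ from $\mu_0$ and form $p$ by \eqref{cons}. Write the best response thresholds as $\bar\theta+\Phi(y,\mu_0)_t$. Equilibria near the stationary one correspond to fixed points of $\Phi(\cdot,\mu_0)$, and $\Phi(0,\bar\mu)=0$.

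For $\rho<\beta<1/r$, let ${\cal X}_\beta$ be the space of sequences with finite norm $|y|_\beta=\sup_t\beta^t|y_t|$. The operators
$$
(Gy)_t=\sum_{k\le t}g_{t-k}y_k,\qquad (Hy)_t=\sum_{j\ge0}h_jy_{t+j}
$$
are bounded on ${\cal X}_\beta$, and so are the convolutions appearing in $B_t$ and $K_t$. Suppose that $|y|_1$, $|y'|_1$, $\|\mu_0-\bar\mu\|$ and $\|\mu_0'-\bar\mu\|$ are at most $\epsilon$. Since $R_2\in C^1$, the two lemmas give, for each fixed $\beta$,
\begin{equation}\label{lin}
\Big|\Phi(y,\mu_0)-\Phi(y',\mu_0')+\kappa HG(y-y')+\frac\kappa mH\zeta\Big|_\beta
\le o(1)\big(|y-y'|_\beta+\|\mu_0-\mu_0'\|\big),
\end{equation}
where $\zeta_t=(\mu_0-\mu_0')P^{t+1}\iota$.

\subsection{A winding number criterion}

Define
$$
A_u(s)=\sum_{j\ge0}(\sigma P^ju)s^j,\qquad L(s)=A_\iota(s)A_{R_1}(\rho/s).
$$
By \eqref{erg}, $L$ is analytic in $\rho<|s|<1/r$. Its Laurent coefficients are $L_k=\sum_jh_jg_{k+j}$, with $g_j=0$ for $j<0$.

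For $\chi(s)=\sum_k\chi_ks^k$ analytic near $|s|=\beta$, define the Toeplitz operator $({\cal T}(\chi)y)_t=\sum_{k\ge0}\chi_{t-k}y_k$ on ${\cal X}_\beta$. Direct multiplication gives $HG={\cal T}(L)$. Suppose $\chi$ has no zero on $|s|=\beta$ and has winding number $l$ there. The Wiener--Hopf factorization \cite{BS06} gives ${\cal T}(\chi)={\cal T}(\chi_-){\cal T}(s^l){\cal T}(\chi_+)$ with invertible outer factors, where $\log\chi_-$ and $\log\chi_+$ collect the negative and nonnegative powers in $\log(s^{-l}\chi)$. Hence ${\cal T}(\chi)$ is invertible if $l=0$ and bounded below if $l\ge0$.

\begin{lemma}\label{lem:crit}
Let $\chi=1+\kappa L$.

i) If $L$ takes no negative real value on $|s|=1$, the stationary equilibrium is locally stable.

ii) If, for some $\beta\in(\rho,1)$, $\chi$ has no zero on $|s|=\beta$ and has positive winding number there, the stationary equilibrium is unstable.
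\end{lemma}

\proof i) On the unit circle $\chi$ avoids $(-\infty,0]$, and the same holds on $|s|=\beta$ for some $\beta\in(1,1/r)$. So ${\cal T}(\chi)$ is invertible on ${\cal X}_1$ and on ${\cal X}_\beta\subset{\cal X}_1$. The fixed points of $\Phi(\cdot,\mu_0)$ are those of
$$
\Psi(y)={\cal T}(\chi)^{-1}\big(\Phi(y,\mu_0)+\kappa HGy\big).
$$
By \eqref{lin}, for $\mu_0$ near $\bar\mu$ the map $\Psi$ is $\frac12$-Lipschitz in both norms on a fixed small ball of ${\cal X}_1$, and $|\Psi(0)|_\beta\le C\|\mu_0-\bar\mu\|$. If $\|\mu_0-\bar\mu\|$ is small, $\Psi$ therefore has a unique fixed point $y$ in this ball, and iteration from $0$ gives $|y|_\beta\le2C\|\mu_0-\bar\mu\|$. Lemma \ref{lem:forw} gives the decay of $\|\mu_t-\bar\mu\|$. By Lemma \ref{lem:back}, we can choose $\epsilon$ so that every equilibrium with $\sup_t|z_t-\bar z|\le\epsilon$ has $(\theta_t-\bar\theta)$ in the ball. Finally, choose $\epsilon'$ so that the equilibrium just constructed satisfies this bound.

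ii) Take $\mu_0=\bar\mu+c\sigma$, which is a probability measure for small $c>0$. Suppose an equilibrium from $\mu_0$ satisfies $\sup_t|z_t-\bar z|\le\epsilon$. Put $y_t=\theta_t-\bar\theta$ and $\tilde y=(c/m,y_0,y_1,\ldots)\in{\cal X}_\beta$. Apply \eqref{lin} with $y'=0$ and $\mu_0'=\bar\mu$. Here $(H\zeta)_t=cL_{t+1}$, so the inequality reads
$$
|{\cal T}(s^{-1}\chi)\tilde y|_\beta\le o(1)|\tilde y|_\beta\qquad\mbox{as }\epsilon,c\to0 .
$$
The winding number of $s^{-1}\chi$ is nonnegative, so ${\cal T}(s^{-1}\chi)$ is bounded below. Since $\tilde y\ne0$, this is a contradiction for all small $\epsilon$ and $c$. \qed

\subsection{A renewal representation}

Let $(X_k)$ be the state process started at $0$ and never reset. Put $\tau=\min\{k:X_k\ge\bar\theta\}$ and $\phi(s)=Es^{\tau+1}$. Then $E\tau<\infty$. Since $\tau$ takes the values $1$ and $2$ with positive probability, $\phi(s)\ne1$ when $|s|\le1$ and $s\ne1$. For continuous, strictly increasing $u$, define
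\begin{equation}\label{ck}
c_k(u)=E\big[(Qu(\bar\theta)-u(X_k))1_{\{k\le\tau\}}\big]\quad(k\ge0),\qquad w_k(u)=c_{k-1}(u)-c_k(u)\quad(k\ge1).
\end{equation}

\begin{lemma}\label{lem:ren}
i) We have $w_k(u)\ge0$, $w_1(u)=Qu(0)-u(0)>0$ and $\sum_kw_k(u)=c_0(u)$. Moreover $A_u>0$ on $[0,1]$, and
\begin{equation}\label{AM}
A_u(s)=\frac{M_u(s)}{1-\phi(s)},\qquad M_u(s)=\sum_{k\ge1}w_k(u)(1-s^k),\qquad |s|\le1,\ s\ne1 .
\end{equation}

ii) If $u\in C^1$ and $(1-x)u'(x)$ is nonincreasing, then $w_k(u)$ is nonincreasing in $k$. This applies in particular to $u=\iota$.
\end{lemma}

\proof i) For $k\ge1$ we have $\{k\le\tau\}=\{X_{k-1}<\bar\theta\}$. Conditioning on $X_{k-1}$ gives
\begin{equation}\label{ckplus}
c_k=E\big(Qu(\bar\theta)-Qu(X_{k-1})\big)^+ ,
\end{equation}
which decreases to $0$. Also $c_0-c_1=Qu(0)-u(0)>0$.

Let $|s|<1$ and $U(s)=\sum_js^jP^ju(0)$. Since $Q_{\bar\theta}P=\delta_0$, we have $A_u(s)=Qu(\bar\theta)-(1-s)U(s)$. The controlled chain started at $0$ returns to $0$ at time $\tau+1$, so
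$$
(1-\phi(s))U(s)=E\sum_{k\le\tau}s^ku(X_k),\qquad 1-\phi(s)=(1-s)E\sum_{k\le\tau}s^k .
$$
It follows that $A_u(s)=\sum_kc_ks^k\big/E\sum_{k\le\tau}s^k$. Continuity gives positivity on $[0,1]$. Multiplying the numerator and denominator by $1-s$ gives \eqref{AM}, again by continuity when $|s|=1$.

ii) The process $S_k=-\log(1-X_k)$ is a random walk with positive steps. Let $\eta$ be an independent step. The function $\tilde u(y)=u(1-e^{-y})$ is increasing and concave, and so is $v(y)=E\tilde u(y+\eta)$. Hence $\psi=(Qu(\bar\theta)-v)^+$ is convex. By \eqref{ckplus},
$$
w_k=E[\psi(S_{k-2})-\psi(S_{k-2}+\eta)],\qquad k\ge2,
$$
and convexity makes this nonincreasing in $k$. Finally,
$$
w_2\le Ev(\eta)-v(0)=E[\tilde u(S_2)-\tilde u(S_1)]\le E\tilde u(S_1)-\tilde u(0)=w_1 .
$$
\qed

\section{Stability Result}\label{sec:stab}

In this section $s=e^{i\omega}$ with $0<\omega\le\pi$. By \eqref{AM},
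\begin{equation}\label{LM}
L(s)=\frac{M_\iota(s)\,M_{R_1}(\rho\bar s)}{(1-\phi(s))(1-\phi(\rho\bar s))}.
\end{equation}
We estimate the denominator and the numerator separately.

\begin{lemma}\label{lem:den}
For every $\rho\in(0,1)$, the denominator in \eqref{LM} has nonnegative real part.
\end{lemma}

\proof Put $Z_l=1-E[s^{\tau+1}1_{\{\tau<l\}}]$. Then $|1-\phi(s)-Z_l|\le\Pr(\tau\ge l)\le|Z_l|$, so $\re[(1-\phi(s))\bar Z_l]\ge0$. The lemma follows from $1-\phi(\rho\bar s)=(1-\rho)\sum_{l\ge0}\rho^l\bar Z_l$. \qed

\begin{lemma}\label{lem:sector}
Let $w_1\ge w_2\ge\cdots\ge0$ be summable with $w_1>0$, and let $M=\sum_kw_k(1-s^k)$. Then $\re M>0$ and
$$
\frac\omega2-\frac\pi2\le\arg M\le\min\Big\{\frac\omega2,\ \arctan\frac13\Big\}.
$$
\end{lemma}

\proof We have $M=\sum_l(w_l-w_{l+1})F_l$ with $F_l=\sum_{k=1}^l(1-s^k)$, so it suffices to treat $F_l$. Clearly $\re F_l>0$. The identity
$$
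e^{-i\omega/2}F_l=\frac{l\sin\omega-\sin l\omega}{2\sin(\omega/2)}-i\Big(l\sin\frac\omega2+\frac{1-\cos l\omega}{2\sin(\omega/2)}\Big)
$$
shows that $\omega/2-\pi/2\le\arg F_l\le\omega/2$. Next,
$$
\im F_l=-\sum_{k=1}^l\sin k\omega=\frac{\cos((l+\frac12)\omega)-\cos(\omega/2)}{2\sin(\omega/2)}\le\frac12\tan\frac\omega4\le\frac12 .
$$
If $\im F_l>0$, then $l\omega>\pi$. In that case $l\ge2$ and
$$
\re F_l=l+\frac12-\frac{\sin((l+\frac12)\omega)}{2\sin(\omega/2)}\ge l+\frac12-\frac\pi{2\omega}\ge\frac{l+1}2\ge\frac32 .
$$
Hence $\arg F_l\le\arctan\frac13$. \qed

\medskip
The lower edge of this sector is the direction of $1-s$. Let $D_l(\omega)=\sin((l+\frac12)\omega)/\sin(\omega/2)$ be the Dirichlet kernel. Since $1-s=-2i\sin(\omega/2)e^{i\omega/2}$,
\begin{equation}\label{dir}
\re\big[(1-s)(1-\rho^k\bar s^k)\big]=2\sin^2(\omega/2)\,\big[1+\rho^kD_{k-1}(\omega)\big].
\end{equation}
Put $b_k=-\min D_{k-1}$, so that $\rho_*=b_7^{-1/7}$ by \eqref{rhostar}. The next lemma says that, as $\rho$ increases, \eqref{dir} first becomes negative for $k=7$.

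\begin{lemma}\label{lem:const}
We have $0.859<\rho_*<0.86$, and $\rho_*^kb_k\le1$ for all $k\ge2$, with equality only for $k=7$.
\end{lemma}

\proof See Appendix B. \qed

\begin{theorem}\label{th:stable}
Assume (A1)--(A2) and $0<\rho\le\rho_*$. Then an interior stationary equilibrium is locally stable.
\end{theorem}

\proof By Lemmas \ref{lem:ren} and \ref{lem:sector}, $M_\iota(s)$ is a nonzero combination of $1-s$ and $3+i$ with nonnegative coefficients. By Lemma \ref{lem:const}, the quantity \eqref{dir} is nonnegative for all $k\ge2$, and it is positive for $k=1$. Also,
$$
\re[(3+i)(1-\rho^k\bar s^k)]\ge3-0.86\sqrt{10}>0 .
$$
Therefore $\re[M_\iota(s)(1-\rho^k\bar s^k)]\ge0$ for all $k\ge1$, with strict inequality for $k=1$. Summing with the weights $w_k(R_1)$ shows that the numerator in \eqref{LM} has positive real part. By Lemma \ref{lem:den}, $L(s)$ is not a negative real number. Since $L(\bar s)=\overline{L(s)}$ and $L(1)>0$, Lemma \ref{lem:crit} i) applies. \qed

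\begin{theorem}\label{th:concave}
Assume (A1)--(A2), and suppose that $(1-x)R_1'(x)$ is nonincreasing, as it is when $R_1$ is concave. Then an interior stationary equilibrium is locally stable for every $\rho\in(0,1)$.
\end{theorem}

\proof Write $M_{R_1}(\rho\bar s)=M_{R_1}(\rho)+\overline M$, where $M=\sum_k\rho^kw_k(R_1)(1-s^k)$. By Lemmas \ref{lem:ren} and \ref{lem:sector}, $M$ and $M_\iota(s)$ lie in a common sector of angle $\pi/2$, so $\re[M_\iota(s)\overline M]\ge0$. Moreover $M_{R_1}(\rho)\re M_\iota(s)>0$. The numerator in \eqref{LM} again has positive real part, and we conclude as before. \qed

\medskip
Theorem \ref{th:concave} covers the example of \cite{HM19}, which has cost $x(c+z)$ and uniform shocks.

\section{Periodic Equilibria}\label{sec:cycle}

The stationary equations are motivated in \cite[Section 6.1]{HM17} by the possibility that the finite horizon solutions become nearly constant in time as the horizon grows. The next theorem shows that $\rho_*$ cannot be increased in Theorem \ref{th:stable}, and that above $\rho_*$ those solutions can converge to a cycle.

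\begin{theorem}\label{th:cycle}
Let $\rho_*<\rho<1$. There exist $\gamma>0$ and smooth $R_1,R_2,f_\xi$ satisfying (A1)--(A2), with an interior stationary equilibrium, and a neighborhood ${\cal N}$ of $\bar\mu$, such that the following hold.

i) The stationary equilibrium is unstable.

ii) From every $\mu_0\in{\cal N}$ there is exactly one equilibrium $(\mu_t)$.

iii) For some $\mu_0^*\in{\cal N}$ the equilibrium $(\mu_t^*)$ is periodic and its mean is not constant. For all $\mu_0$ sufficiently close to $\mu_0^*$, $\|\mu_t-\mu_t^*\|\to0$ exponentially.

iv) Let $\mu_0\in{\cal N}$ be absolutely continuous on $(0,1]$, as $\mu_0^*$ is. Then the game with horizon $T$ has a solution for every $T$. For any choice of these solutions, their means satisfy $\lim_{T\to\infty}z_t^T=\mu_t\iota$ for each $t$.
\end{theorem}

\proof See Appendix C. \qed

\begin{remark}\rm
In the example, a player's state rises mostly in the first step after a reset, while its cost rises mostly in the seventh. Resetting one period earlier also brings this costly step forward. A high mean expected seven periods ahead therefore discourages a reset now. This is the origin of the term $\rho^7\bar s^7$ in \eqref{dir}.
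\end{remark}

\begin{remark}\rm
The existence of a barrier depends on coupling through the average state, via Lemma \ref{lem:ren} ii). If $z_t=\mu_tu$ is allowed for an arbitrary smooth increasing $u:\bS\to\bS$, then i)--iii) can occur for every $\rho\in(0,1)$. To see this, in Step 1 of Appendix C take $R_1=\iota$, let $u$ rise mostly between $X_3$ and $X_4$, and put $n=4l+1$ and $s_0=e^{2\pi il/n}$. Then
$$
\re[(1-s_0^4)(1-\rho\bar s_0)]=-2\pi\rho/n+O(n^{-2})<0
$$
for large $l$. So \eqref{neg} holds with $u$ in place of $\iota$, and the proof of i)--iii), which does not use \eqref{h2}, is unchanged.
\end{remark}

\section{Conclusion}\label{sec:con}

Under (A1)--(A2), positive externalities guarantee local stability of an interior stationary equilibrium precisely when $\rho\le\rho_*$. Above this value the only equilibrium from a given initial distribution may be a maintenance cycle, although concavity of the risk cost restores local stability. We do not know whether cycles far from the stationary equilibrium can exist when $\rho\le\rho_*$.

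\section*{Appendix A: Proofs of Lemmas \ref{lem:back} and \ref{lem:forw}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Both proofs use the continuity of $x\mapsto Q_x$ in total variation on $[0,1)$. This follows from the continuity of translations and dilations in $L^1$.

\medskip
{\it Proof of Lemma \ref{lem:back}.} Let $V,V'$ solve \eqref{dp} for $p,p'$, and put $\Delta_t=V_t-V_t'$. Then $\|\Delta_t\|_\infty\le C\sum_j\rho^j|(p-p')_{t+j}|$, and hence
\begin{equation}\label{DB}
\sum_{j\ge0}\rho^j\|\Delta_{t+1+j}\|_\infty\le CB_t .
\end{equation}
Comparison with the constant sequence $1$ shows that $V_t$ and $V_t'$ are within $C\epsilon$ of the stationary value function $\bar V$. Since $Q\bar V$ is strictly increasing, all thresholds lie in an interval $J=[\bar\theta-\epsilon_1,\bar\theta+\epsilon_1]\subset I$ with $\epsilon_1=o(1)$.

Outside $J$ both policies agree with the stationary one. Thus
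$$
\Delta_t=(p_t-p_t')R_1+\rho P\Delta_{t+1}+e_t,\qquad |e_t|\le2\|\Delta_{t+1}\|_\infty1_J .
$$
The measures $\sigma P^j$ have uniformly bounded densities on $I$, so $|\sigma P^je_t|\le C\epsilon_1\|\Delta_{t+1}\|_\infty$. Iterating and using \eqref{DB}, we get
\begin{equation}\label{sD}
\sigma\Delta_{t+1}=\sum_{j\ge0}h_j(p-p')_{t+1+j}+o(1)B_t .
\end{equation}
Subtracting the two threshold equations \eqref{thr} gives
\begin{equation}\label{sub}
QV_{t+1}(\theta_t)-QV_{t+1}(\theta_t')=-(Q_{\theta_t'}-\delta_0)\Delta_{t+1}=-\sigma\Delta_{t+1}+o(1)B_t .
\end{equation}
Now $V_{t+1}=p_{t+1}R_1+W_{t+1}$, where $W_{t+1}$ is uniformly Lipschitz and is constant to the right of $J$. A step from a point of $J$ ends to the right of $J$ unless $\xi\le C\epsilon_1$. Hence
$$
|QW_{t+1}(\theta_t)-QW_{t+1}(\theta_t')|\le C\Pr(\xi\le C\epsilon_1)\,|\theta_t-\theta_t'| .
$$
The left side of \eqref{sub} therefore equals $(\lambda+o(1))(\theta_t-\theta_t')$. The lemma follows from \eqref{sD} and $|h_j|\le C\rho^j$. \qed

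\medskip
{\it Proof of Lemma \ref{lem:forw}.} All $\mu_t$ and $\mu_t'$ have uniformly bounded densities on $I$. With oriented integrals,
\begin{equation}\label{nu}
\nu_{t+1}=\nu_tP+\int_{\bar\theta}^{\theta_t'}(Q_x-\delta_0)\,\nu_t(dx)+\int_{\theta_t'}^{\theta_t}(Q_x-\delta_0)\,\mu_t(dx).
\end{equation}
The two integrals have total mass zero, and their norms are at most $C\epsilon\|\nu_t\|$ and $C|\theta_t-\theta_t'|$. By \eqref{erg},
$$
\|\nu_t\|\le Y_t:=Cr_0^t\|\nu_0\|+C\sum_{k<t}r_0^{t-1-k}\big(\epsilon\|\nu_k\|+|\theta_k-\theta_k'|\big).
$$
Thus $Y_{t+1}\le(r_0+C\epsilon)Y_t+C|\theta_t-\theta_t'|$, which gives $\|\nu_t\|\le CK_t$ once $r_0+C\epsilon\le r$.

Comparison with the stationary flow now shows that $\|\mu_t-\bar\mu\|\le C\epsilon$. So the density of $\mu_t$ is $m+o(1)$ a.e. between $\theta_t'$ and $\theta_t$, and \eqref{nu} becomes
$$
\nu_{t+1}=\nu_tP+m(\theta_t-\theta_t')\sigma+\tilde\nu_t,\qquad \tilde\nu_t(\bS)=0,\quad\|\tilde\nu_t\|_{\rm TV}\le o(1)K_{t+1}.
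$$
Iterate this relation and apply it to $\iota$. By \eqref{erg} the error is at most $o(1)\sum_{k<t}r_0^{t-1-k}K_{k+1}$. This is $o(1)K_t$, because $r^{t-1-k}K_{k+1}\le K_t$ and $r_0<r$. \qed

\section*{Appendix B: Proof of Lemma \ref{lem:const}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

We have $b_7\ge-D_6(2\pi/9)=\sin(4\pi/9)/\sin(\pi/9)>2.879>0.86^{-7}$. Hence $\rho_*<0.86$.

Next we show that
\begin{equation}\label{bk}
b_k\le\hat b_k:=\frac{1.024}{\sin(3\pi/(4k-2))},\qquad k\ge2 .
\end{equation}
Let $0<\omega\le\pi$ and $v=(k-\frac12)\omega$, so that $D_{k-1}(\omega)=\sin v/\sin(v/(2k-1))$. The bound $-D_{k-1}(\omega)\le\hat b_k$ is clear if $v\le\pi$ or $v\ge3\pi/2$. Otherwise write $v=3\pi/2-x$ with $0<x<\pi/2$. By concavity of the sine,
$$
\sin\frac v{2k-1}\ge\Big(1-\frac{2x}{3\pi}\Big)\sin\frac{3\pi}{4k-2}.
$$
It remains to check that $\cos x\le1.024(1-2x/(3\pi))$. This holds because $2.048/(3\pi)<0.218$, and the maximum of $\cos x+0.218x$ on $[0,\pi/2]$, attained where $\sin x=0.218$, is less than $1.0239$. This proves \eqref{bk}.

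Evaluation gives the following upper bounds.
$$
\begin{array}{c|cccccc}
k&2&3&4&5&6&8\\ \hline
0.86^k\,\hat b_k&0.758&0.806&0.899&0.964&0.998&0.992
\end{array}
$$
For $k\ge8$, concavity gives $\hat b_{k+1}/\hat b_k\le(2k+1)/(2k-1)\le17/15<1/0.86$. Hence $\rho_*^kb_k<1$ for all $k\ge2$ other than $7$. Finally, $b_7\le\hat b_7<2.888<0.859^{-7}$. \qed

\section*{Appendix C: Proof of Theorem \ref{th:cycle}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

For given $\rho$, the function $L$ depends only on $R_1$, $\bar\theta$ and the law of $\xi$. We choose these first, then $\gamma$, and $R_2$ last.

\medskip
{\it Step 1. Deterministic shocks.} Since $\rho>\rho_*$, there is $\omega_0=2\pi l/n\in(0,\pi)$, with integers $l$ and $n\ge8$, such that $1+\rho^7D_6(\omega_0)<0$. Put $s_0=e^{i\omega_0}$. For small $\alpha>0$, consider the constant shock $\xi=1-\alpha$, so that $X_k=1-\alpha^k$. Choose $\bar\theta\in(X_{n-2},X_{n-1})$. Then $\tau=n-1$ and $\phi(s)=s^n$. Choose a smooth $R_1$ with $R_1'>0$ and
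$$
R_1(0)=0,\qquad R_1(X_6)=\alpha/2,\qquad R_1(X_7)=1-\alpha/2,\qquad R_1(1)=1 .
$$
Define $c_k,w_k,M_u,A_u$ for this shock by \eqref{ck} and \eqref{AM}. For $u=\iota$ and $u=R_1$, the $w_k(u)$ are nonnegative, vanish for $k>n$, and have sum at most $1$. For $k<n$ they equal $u(X_k)-u(X_{k-1})$. In particular $w_1(\iota)=w_7(R_1)=1-\alpha$. As $\alpha\to0$, it follows that $M_\iota(s_0)\to1-s_0$ and $M_{R_1}(\rho\bar s_0)\to1-\rho^7\bar s_0^7$. By \eqref{dir} we can fix $\alpha$ so that
\begin{gather}
\re\big[M_\iota(s_0)M_{R_1}(\rho\bar s_0)\big]<0,\label{neg}\\
2w_1(R_1)<(1-\rho)c_0(R_1).\label{h2}
\end{gather}

For this shock $L(s)=\Gamma(s)/(1-s^n)$, where $\Gamma(s)=M_\iota(s)M_{R_1}(\rho/s)/(1-\rho^ns^{-n})$. The function $\Gamma$ is analytic near $s_0$, and $\re\Gamma(s_0)<0$. By the implicit function theorem, for small $\kappa$ the equation $1-s^n+\kappa\Gamma(s)=0$ has a root
$$
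s=s_0\big(1+\kappa\Gamma(s_0)/n+O(\kappa^2)\big).
$$
Hence we can fix $0<\kappa_1\le(1-\sqrt\rho)^2/8$ such that
\begin{equation}\label{zero}
1+\kappa_1L\ \mbox{ has a zero in }\ \sqrt\rho<|s|<1 .
\end{equation}

\medskip
{\it Step 2. Shocks with a density.} Keep $R_1$ and $\bar\theta$ fixed, and take smooth positive densities on $[0,1]$ converging weakly to $\delta_{1-\alpha}$. Since $\bar\theta$ is none of the points $1-\alpha^k$, each of the bounded coefficients $c_k(\iota)$, $c_k(R_1)$ and $\Pr(\tau=k)$ converges to its value in Step 1. By \eqref{AM}, $L$ converges locally uniformly in $\rho<|s|<1$. By Hurwitz's theorem we can fix a density for which \eqref{h2} and \eqref{zero} still hold. From now on all objects refer to this density.

By \cite[Lemma C.4]{HM17}, the optimal threshold for $p\equiv1$ takes every value in $(0,1)$ as $\gamma$ varies. Choose $\gamma$ so that it equals $\bar\theta$. This fixes $\bar\mu,\bar z,m,\lambda$. For any $R_2$ with $R_2(\bar z)=1$, the triple $(\bar z,\bar\theta,\bar\mu)$ is a stationary equilibrium.

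Since $\iota$ and $R_1$ take values in $[0,1]$, we have $|g_j|\le1$ and $|h_j|\le\rho^j$. So $G$ and $H$ have norms at most $(1-\sqrt\rho)^{-1}$ on ${\cal X}_{\sqrt\rho}$, and $\kappa_1|L|\le1/8$ on $|s|=\sqrt\rho$. Thus $1+\kappa_1L$ has winding number zero on that circle. By \eqref{zero} and the argument principle, it has positive winding number on some zero-free circle $|s|=\beta$ with $\sqrt\rho<\beta<1$. By Lemma \ref{lem:crit} ii), assertion i) holds whenever
\begin{equation}\label{R2}
R_2(\bar z)=1,\qquad R_2'(\bar z)=\kappa_1\lambda/m .
\end{equation}

If $1+\kappa L$ had no zero on the unit circle for any $\kappa\in[0,\kappa_1]$, then $1+\kappa_1L$ would have winding number zero there as well, contradicting \eqref{zero}. Since $L(1)>0$, there are therefore $\kappa_0\in(0,\kappa_1]$ and $\omega_1\in(0,2\pi)$ with $L(e^{-i\omega_1})=-1/\kappa_0$.

\medskip
{\it Step 3. The periodic equilibrium.} Take a reduced fraction $j/N\in(0,1)$, put $\omega=2\pi j/N$, and write $L(e^{-i\omega})=-e^{i\delta}/\kappa'$ with $\kappa'>0$. We choose $j/N$ so that
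\begin{equation}\label{slope}
0<\frac{\kappa'\sin v}{\sin(v+\delta)}<2\kappa_1\qquad\mbox{for every odd multiple $v$ of }\varphi:=\frac\pi{4N}.
\end{equation}
If $\omega_1/2\pi$ is rational, $\omega=\omega_1$ will do. Otherwise Dirichlet's approximation theorem gives fractions with $N\to\infty$ and $|\omega-\omega_1|\le2\pi N^{-2}$. Along them $\kappa'\to\kappa_0$ and $\delta=O(N^{-2})$, while $|\sin v|\ge1/(2N)$. So \eqref{slope} holds for large $N$.

For small $\epsilon>0$ put $p_t^*=1+\epsilon\cos(\omega t+\varphi)$. The optimal thresholds $\bar\theta+y_t^*$ are $N$-periodic, and $|y^*|_1\le C\epsilon$ by Lemma \ref{lem:back}. Run them from $\bar\mu$ to obtain a flow $(\mu_t)$. Lemma \ref{lem:forw} gives $\|\mu_t-\bar\mu\|\le C\epsilon$. Applied to $(\mu_t)$ and $(\mu_{t+N})$, it also gives $\|\mu_{t+N}-\mu_t\|\le Cr^t$. Hence $\mu_t^*=\lim_k\mu_{t+kN}$ is a periodic flow for the same thresholds. It is absolutely continuous on $(0,1]$ because the thresholds are less than $1$. By the expansions in Lemmas \ref{lem:back} and \ref{lem:forw}, its mean is
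$$
z_t^*=\bar z-\frac{\epsilon m}\lambda\re\big[e^{i(\omega t+\varphi)}L(e^{-i\omega})\big]+o(\epsilon)
=\bar z+\frac{\epsilon m}{\lambda\kappa'}\cos(\omega t+\varphi+\delta)+o(\epsilon).
$$

Consider the $N+1$ points $(z_t^*,p_t^*)$, $0\le t<N$, and $(\bar z,1)$. We have
$$
\cos(\omega t+\varphi)-\cos(\omega k+\varphi)=-2\sin\frac{\omega(t-k)}2\,\sin\Big(\varphi+\frac{\omega(t+k)}2\Big)
$$
and $\cos(\omega t+\varphi)=\sin(\varphi+\omega t+\pi/2)$. Also $\sin(\omega(t-k)/2)\ne0$ for $0\le k<t<N$. It follows that, as $\epsilon\to0$, the slope of the chord through any two of the points tends to $\lambda/m$ times one of the ratios in \eqref{slope}. For small $\epsilon$ the points thus have distinct abscissas in $(0,1)$, and all chord slopes lie in $(0,2\kappa_1\lambda/m)$.

We can therefore pass a smooth function $R_2$ through these points which satisfies \eqref{R2} and
$$
0<R_2'\le2\kappa_1\lambda/m,\qquad |R_2-1|\le2\epsilon\qquad\mbox{on }\bS .
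$$
Moreover, the derivatives $R_2'(z_t^*)$ can be prescribed as small as we wish. For this $R_2$, the flow $(\mu_t^*)$ is a periodic equilibrium whose mean takes $N\ge2$ distinct values.

\medskip
{\it Step 4. Uniqueness and attraction.} Let ${\cal N}=\{\mu_0:\|\mu_0-\bar\mu\|<\epsilon_0\}$ and ${\cal Y}=\{y:|y|_1\le\epsilon_0\}$. Recall that Lemmas \ref{lem:back} and \ref{lem:forw} do not involve $R_2$. By these lemmas and the bounds on $G$ and $H$ in Step 2, we can fix a small $\epsilon_0$, independent of $\epsilon$ and $R_2$, such that for $2\epsilon\le\epsilon_0$, $\mu_0\in{\cal N}$ and $y,y'\in{\cal Y}$,
$$
|\Phi(y,\mu_0)-\Phi(y',\mu_0)|_{\sqrt\rho}\le\frac{2m\max R_2'}{\lambda(1-\sqrt\rho)^2}\,|y-y'|_{\sqrt\rho}\le\frac12|y-y'|_{\sqrt\rho}.
$$
Take $\epsilon$ so small that $\mu_0^*\in{\cal N}$ and that every $p$ with $|p-1|_1\le2\epsilon$ has its thresholds within $\epsilon_0/2$ of $\bar\theta$. Then $\Phi(\cdot,\mu_0)$ is a contraction of ${\cal Y}$, which is closed in ${\cal X}_{\sqrt\rho}$. Since $|R_2-1|\le2\epsilon$ on all of $\bS$, every equilibrium from $\mu_0$ corresponds to a fixed point in ${\cal Y}$. This proves ii).

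Fix $\beta\in(1,1/r)$, and suppose $|y-y^*|_\beta\le\epsilon'$ and $\|\mu_0-\mu_0^*\|\le\epsilon'$. By Lemma \ref{lem:forw}, the resulting means satisfy $|z_t-z_t^*|\le C\epsilon'\beta^{-t}$. By Lemma \ref{lem:back},
$$
|\Phi(y,\mu_0)-y^*|_\beta\le C\epsilon'\max\{R_2'(z):|z-z_t^*|\le C\epsilon'\mbox{ for some }t\},
$$
with $C$ independent of $R_2$. Choose the $R_2'(z_t^*)$ small, and then $\epsilon'$ small, so that the right side is at most $\epsilon'$. Then $\Phi(\cdot,\mu_0)$ preserves the closed subset $\{|y-y^*|_\beta\le\epsilon'\}$ of ${\cal Y}$, which must contain the fixed point. Lemma \ref{lem:forw} gives $\|\mu_t-\mu_t^*\|\le C\beta^{-t}$. This proves iii).

\medskip
{\it Step 5. Finite horizons.} By \cite[Theorem 3]{HM17}, a solution exists for $\mu_0$ absolutely continuous on $(0,1]$ provided that the best response is $a_0$ on a fixed interval $[0,c]$, $c>0$, at all times and for all sequences of means. We check this condition. Since $\bar V-R_1$ is nondecreasing, \eqref{thr} gives $\gamma=\rho\sigma\bar V\ge\rho c_0(R_1)$. In the finite horizon problem $W_t(x)-W_t(0)\le\gamma$ and $p_t\le2$. By \eqref{h2},
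$$
\rho\big(QV_{t+1}(0)-V_{t+1}(0)\big)\le2\rho w_1(R_1)+\rho\gamma<\gamma .
$$
The condition follows from the uniform Lipschitz bound on $V_{t+1}$.

Now take solutions along any sequence $T\to\infty$, and pass to a subsequence on which $z_t^T\to z_t$ for every $t$. Let $V_t$ and $\theta_t$ be the infinite horizon values and thresholds for $p_t=R_2(z_t)$. Then
$$
\|V_t^T-V_t\|_\infty\le C\sum_{k=0}^{T-t}\rho^k|z^T_{t+k}-z_{t+k}|+C\rho^{T-t}\to0 .
$$
Each $\theta_t$ is interior to $I$, so $\theta_t^T\to\theta_t$. The distributions have uniformly bounded densities on $I$. By induction on $t$, $\mu_t^T$ therefore converges in total variation to the flow generated from $\mu_0$ by $(\theta_t)$. This flow has means $z_t$, so it is the equilibrium in ii). The limit does not depend on the subsequence, which proves iv). \qed

\end{document}
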